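\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,parskip,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{length}}
\newcommand{\diff}{\operatorname{diff}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Lw}{L_{\mathrm{walk}}}
\newcommand{\Lf}{L_{\mathrm{flow}}}

\title{Stable short walks in undirected networks:\\ a Dijkstra-type algorithm and the exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how stable a short route can be as a function of the edge weights. Suppose that each positive weight of an undirected graph on $n$ vertices changes by a factor of at most $e^{\delta}$, with $\delta\le1$, and let $d$ be the distance between two given vertices. For $0<\eps\le 1$, we give a randomized Dijkstra-type algorithm that returns a walk of length at most $(1+\eps)d$, of which an expected length $O\big(\delta d\,\eps^{-1}\log^{3/2}n\cdot\log(2+\eps^{-1}\log n)\big)$ is altered by the change. For $\eps\le1/32$, we prove a worst-case lower bound $\Omega(\delta d\,\eps^{-1}\log^{3/2}n)$, as $\delta\to0$, for all randomized rules of this accuracy that depend only on the current weights. Thus, for fixed $\eps\le 1/32$, the exponent $3/2$ is exact. When fractional flows are allowed, as in the lasso formulation of the shortest path problem, the optimal factor multiplying $\delta d$ is $\Theta(\eps^{-1}\log n)$.
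\end{abstract}

\section{Introduction}
A shortest path, such as the one found by Dijkstra's algorithm \cite{dijkstra}, depends discontinuously on the data: an arbitrarily small change of travel times may replace the entire route. In many applications the weights drift and a route that is merely short is acceptable. For such situations, Dong, Taghvaei and Georgiou \cite{dong} formulated the shortest path problem as a lasso \cite{tibshirani}, related its regularization path to bi-directional Dijkstra, and proposed to update a short path by starting a convex solver from the previous solution. Behind this proposal is the hope that nearby networks have nearby solutions. The lasso solution still jumps when two disjoint routes tie, and so one is led to ask {\em how much stability can be bought by accepting a short route in place of the shortest one}.

We study this question when all weights may change at once, each by a small percentage. The route is required to be a (possibly random) function of the current weights. This is what a solver returns when it is run to a unique optimum, whatever its starting point. Let $\Lw(n,\eps)$ be the best worst-case ratio between the fraction of the route that changes and the relative change of the weights, over rules that return walks within a factor $1+\eps$ of optimal on graphs with $n$ vertices. Let $\Lf(n,\eps)$ be the same quantity for fractional flows. Precise definitions are in Section~\ref{sec:prelim}.

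The main contribution of this work (Theorem~\ref{thm:main}) is that, for $n\ge4$ and $\eps\le1/32$,
\begin{equation}\label{eq:main}
c\,\frac{\log^{3/2}n}{\eps}\;\le\;\Lw(n,\eps)\;\le\;C\,\frac{\log^{3/2}n}{\eps}\,\log\frac{\log n}{\eps},
\end{equation}
with absolute constants $c,C>0$. The upper bound is achieved by a label-setting algorithm that serves all pairs of vertices at once, and it does not depend on the range of the weights. The walks that it returns may repeat vertices. The lower bound makes no assumption on how the rule is computed.

A second contribution concerns convex relaxations. We show that $\Lf(n,\eps)=\Theta(\eps^{-1}\log n)$ (Theorem~\ref{thm:flow}), and that this order is attained by slightly raising the exponent in the $\ell_1$ objective of \cite{dong}. In view of \eqref{eq:main}, committing to a single route costs an additional factor of order at least $\sqrt{\log n}$, however the relaxed solution is rounded.

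The closest earlier work is that of Kumabe and Yoshida \cite{kumabe}, who introduced Lipschitz continuous graph algorithms. They measure a perturbation by $\|w-w'\|_1$, and obtain $(1+\eps)$-approximate walks with Lipschitz constant $O(\eps^{-1}\log^3n)$, together with a lower bound $\Omega(\eps^{-1})$. Their measure and ours are incomparable. Theirs sums over all edges and says little when the whole network drifts, while ours is large when a very short edge doubles in length. We do not improve their bound for walks in their measure; for flows we obtain $O(\eps^{-1}\log^{3/2}(n/\eps))$ in it (Proposition~\ref{prop:single}). Regularized relaxations were used for other Lipschitz graph problems in \cite{liu}. A lower bound of order $\eps^{-1}\log n$ for a stable choice among $n$ alternatives appears in the study of soft-max functions \cite{epasto}, and our lower bound for flows is a version of it.

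Several ingredients are borrowed. Splitting a route recursively at a random intermediate vertex is the strategy of \cite{kumabe}. Our labels are computed as in Knuth's extension of Dijkstra's algorithm \cite{knuth}, ratios of ball volumes are summed over scales as in \cite{frt}, and the random seed is shared by correlated sampling in the manner of \cite{kt}. Diamond graphs are a standard source of lower bounds \cite{imase}. The exponent $3/2$ comes from two further ideas. Our labels are defined so that their logarithmic derivatives nearly form a bounded martingale along the recursion, and therefore $\log n$ levels of decisions cost only $\sqrt{\log n}$ times as much as one. Conversely, a perturbation built from majority votes disturbs all levels at once, by exactly this amount.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:flow} treats flows. Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:stab} proves its stability. Section~\ref{sec:lower} proves the lower bound and concludes with the main theorem. Two longer derivations are given in the Appendix.

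\section{Preliminaries}\label{sec:prelim}
\subsection{Graph theoretic notation}
The graph $\calG=(\calV,\calE)$ is simple, connected and undirected, with $n\ge2$ vertices and $m$ edges. The weights $w_e$ are positive reals, $W=\operatorname{diag}(w)$, and $D$ is the incidence matrix for a fixed orientation. We write $d(a,b)$ for the distance, $B(a,R)=\{v\in\calV: d(a,v)\le R\}$ for a ball, and $d=d(s,t)$ for the distance between two specified vertices $s\neq t$. A {\em unit flow} is a vector $x$ with $Dx=y$, where $y=\mathbf 1_{\{s\}}-\mathbf 1_{\{t\}}$.

For a walk $P$, the vector $N^P$ counts the traversals of each edge. We set
\[
\len(P)=\|WN^P\|_1,\qquad \diff_w(P,P')=\|W(N^P-N^{P'})\|_1 .
\]
For two paths, $\diff_w$ is the total length of the edges that belong to just one of them. Logarithms are natural, and $c,C$ denote positive absolute constants that may vary from line to line.

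\subsection{Short and stable rules}
The size of a perturbation is
\[
\delta(w,w')=\max_e|\log(w'_e/w_e)|.
\]
Given $\calG,s,t$, a {\em walk rule} assigns to every $w$ the law of a random walk $P_w$ from $s$ to $t$. It is {\em $\eps$-short} if $\E\len(P_w)\le(1+\eps)d$ for all $w$. It is {\em $L$-stable} if, whenever $\delta(w,w')\le1$, the two walks can be coupled so that
\begin{equation}\label{eq:stable}
\E\diff_w(P_w,P_{w'})\le L\,\delta(w,w')\,d ,
\end{equation}
where $d$ refers to $w$. A {\em flow rule} assigns to every $w$ a unit flow $x(w)$. It is $\eps$-short if $\|Wx(w)\|_1\le(1+\eps)d$, and $L$-stable if $\|W(x(w)-x(w'))\|_1$ obeys the bound in \eqref{eq:stable}.

We let $\Lw(n,\eps)$ be the infimum of those $L$ for which every graph with at most $n$ vertices, with any $s,t$, has an $\eps$-short, $L$-stable walk rule. We define $\Lf(n,\eps)$ likewise. Throughout, $0<\eps\le1$.

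\section{Convex formulation}\label{sec:flow}
\subsection{Raising the exponent}
The starting point of \cite{dong} is the minimization of $\|Wx\|_1$ over unit flows. We consider instead
\begin{equation}\label{eq:bridge}
x(w)={\rm arg}\min_{Dx=y}\ \sum_e w_e|x_e|^{1+\kappa},\qquad \kappa=\frac{\log(1+\eps)}{\log(4m)}\le\frac12 .
\end{equation}
Objectives of this form are known from bridge regression \cite{frank} and from $p$-resistances \cite{alamgir}. With $\psi(u)=\sign(u)|u|^\kappa$, the unique minimizer satisfies
\begin{equation}\label{eq:kkt}
w_e\psi(x_e)=(D^T\phi)_e
\end{equation}
for a vertex potential $\phi$, which we normalize by $\phi_t=0$.

\begin{lemma}[\bf Level cuts]\label{lem:cuts}
We have $0\le\phi\le\phi_s\le d$. For almost every $r\in(0,\phi_s)$, the set $K_r$ of edges whose ends have potentials on opposite sides of $r$ satisfies $\sum_{e\in K_r}|x_e|=1$. Consequently $|x_e|\le1$, and
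\[
\sum_e w_e|x_e|^{1+\kappa-q}\le m^q d\qquad\text{for }0\le q\le1 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:kkt}, $\phi_s=y^T\phi=\sum_e w_e|x_e|^{1+\kappa}$. This is positive, and at most $d$ by comparison with a shortest path. On every edge whose ends have different potentials, a nonzero flow runs downhill. The net outflow of $\{\phi>r\}$ is $1$ for $0<r<\phi_s$, and $0$ for $r\notin[0,\phi_s]$. As $\calG$ is connected, the first assertions follow. The displayed sum equals $\int_0^{\phi_s}\sum_{e\in K_r}|x_e|^{1-q}\,dr$, and H\"older's inequality bounds the integrand by $m^q$.
\end{proof}

\begin{lemma}[\bf Stability of the flow]\label{lem:flowup}
The rule \eqref{eq:bridge} is $\eps$-short and $C/\kappa$-stable.
\end{lemma}
\begin{proof}
Since $m^\kappa\le1+\eps$, shortness is the case $q=\kappa$ of Lemma~\ref{lem:cuts}. Let $x=x(w)$, $x'=x(w')$, $\delta=\delta(w,w')\le1$, $u_e=\max\{|x_e|,|x'_e|\}$ and $S=\|W(x-x')\|_1$. Edges with $u_e=0$ are omitted below. As $x-x'$ is a circulation, \eqref{eq:kkt} gives
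\[
\sum_e w_e\big(\psi(x_e)-\psi(x'_e)\big)(x_e-x'_e)=\sum_e(w'_e-w_e)\psi(x'_e)(x_e-x'_e)\le2\delta S .
\]
The left side is at least $\kappa\sum_e w_eu_e^{\kappa-1}(x_e-x'_e)^2$. By Cauchy--Schwarz, $S^2\le(2\delta S/\kappa)\sum_e w_eu_e^{1-\kappa}$. The last sum is at most $Cd$, by Lemma~\ref{lem:cuts} for $w$ and for $w'$ with $q=2\kappa$.
\end{proof}

The same program is also stable in the sense of \cite{kumabe}, which is the natural one when a few edges undergo a large relative change. The proof is in Appendix~\ref{app:single}.

\begin{proposition}[\bf Changes measured in $\ell_1$]\label{prop:single}
Let $\tilde w_e=w_e+\eps d/n$ and $\beta(w)=Wx(\tilde w)$. Then $\|\beta(w)\|_1\le(1+\eps)^2d$ and, for all positive $w,w'$,
\[
\|\beta(w)-\beta(w')\|_1\le C\eps^{-1}\log n\,\sqrt{\log(n/\eps)}\;\|w-w'\|_1 .
\]
\end{proposition}

\subsection{Optimality among flow rules}
\begin{theorem}[\bf Flows]\label{thm:flow}
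For $n\ge4$, we have $c\,\eps^{-1}\log n\le\Lf(n,\eps)\le C\eps^{-1}\log n$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:flowup}. For the lower bound, join $s$ to $t$ by $n-2$ paths of two edges. Give both edges of path $i$ the weight $\ell_i=e^{-\eta g_i}$, where $g$ is a standard Gaussian vector, $\eta=2\eps/\bar g$ and $\bar g=\E g_{\max}\ge c\sqrt{\log n}$. Let $x_i(g)$ be the flow on path $i$ under an $\eps$-short, $L$-stable rule. Since $\sum_ix_i=1$,
\[
\eta\sum_ix_i(g_{\max}-g_i)\le\sum_i|x_i|(\ell_i/\ell_{\min}-1)\le\eps ,
\]
and so $\E\sum_ig_ix_i\ge\bar g/2$. By stability, the Jacobian $J$ of $x(g)$ exists almost everywhere and satisfies $\|J\sigma\|_1\le L\eta$ for every sign vector $\sigma$. Averaging $\sigma^TJ\sigma$ over $\sigma$ gives $\operatorname{tr}J\le L\eta$. Gaussian integration by parts now yields $\bar g/2\le\E\operatorname{tr}J\le L\eta$, that is, $L\ge\bar g^2/(4\eps)$.
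\end{proof}

\section{A Dijkstra-type algorithm}\label{sec:alg}
\subsection{The labels}
Fix a parameter $p\ge100$ and write $\Lambda=\log p$. To each ordered pair of vertices we attach a {\em label} $F(a,b)$, with $F(a,a)=0$. It will be an upper bound on the length of the walk that we produce from $a$ to $b$. For $a\ne b$, define a smoothed logarithmic volume by
\begin{equation}\label{eq:h}
h(a,b)=\int_1^\infty\log\big|B\big(a,2x\,d(a,b)\big)\big|\,\frac{dx}{x^2}\ \in[0,\log n].
\end{equation}
The pair $(a,b)$ has the following {\em options} $o$, each with a cost $c_o$ and a prior weight $\pi_o$.

{\bf\em i)} For each vertex $v\notin\{a,b\}$, go through $v$. Here $c_o=F(a,v)+F(v,b)$ and $\pi_o=e^{-h(a,b)}$.

{\bf\em ii)} If $ab$ is an edge, use it. Here $c_o=w_{ab}$ and $\pi_o=1$.

The exact distances satisfy $F(a,b)=\min_oc_o$. We replace this equation by the requirement that
\begin{equation}\label{eq:label}
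\mu_o:=\frac{\pi_o}{p}\bigg(\Big(\frac{F(a,b)}{c_o}\Big)^p-1\bigg)_{\!+}\qquad\text{satisfy}\qquad\sum_o\mu_o=1 .
\end{equation}
For given costs, not all infinite, \eqref{eq:label} determines $F(a,b)$ uniquely; if all costs are infinite, we take $F(a,b)=\infty$. An option is {\em active} if $\mu_o>0$, that is, if $c_o<F(a,b)$. Thus a label depends only on smaller labels, which leads to Algorithm~\ref{alg}.

\begin{algorithm}[htb!]
\caption{\bf (Stable short walks)}\label{alg}
{\bf Input:} weights $w$, and a seed of independent $\mathrm{Exp}(1)$ variables $Z_{a,b,o}$.\\
{\bf Output:} a walk $P(a,b)$ for any requested pair $a\neq b$.
\begin{enumerate}
\item While some pair has no fixed label: solve \eqref{eq:label} for each such pair, treating labels that are not fixed as $\infty$ in the costs, and fix a smallest of the resulting tentative labels.
\item For each pair $(a,b)$, select the active option that minimizes $Z_{a,b,o}/\mu_o$.
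\item If the edge was selected for $(a,b)$, then $P(a,b)$ is that edge. If the vertex $v$ was selected, then $P(a,b)$ is $P(a,v)$ followed by $P(v,b)$.
\end{enumerate}
\end{algorithm}

Equation \eqref{eq:label} is piecewise linear in $F(a,b)^p$, and \eqref{eq:h} reduces to a finite sum. Hence Steps 1 and 2 use $n^{O(1)}$ real operations, including powers and logarithms. Step 3 takes time proportional to the number of edges of the walk. In Step 2, option $o$ is selected with probability $\mu_o$, independently for different pairs.

\begin{lemma}[\bf Consistency]\label{lem:consistent}
Step 1 produces finite labels that satisfy \eqref{eq:label} for all pairs $a\ne b$. Step 3 terminates, and $d(a,b)\le\len(P(a,b))\le F(a,b)$. The labels are locally Lipschitz functions of $(w,h)$.
\end{lemma}
\begin{proof}
Among the pairs not yet fixed, one at least hop distance has an option of finite cost, so all fixed labels are finite. Fixing a label at the value $f$ creates only options of cost larger than $f$, and these contribute nothing to \eqref{eq:label} at values up to $f$. Therefore labels are fixed in nondecreasing order, and each still solves its equation when the later ones are inserted. Labels strictly decrease along the recursion of Step 3, and the bound on the length follows by induction.

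Let $\Psi$ map a table of labels to the table obtained by solving \eqref{eq:label} with the corresponding costs. It is monotone and $\Psi(F)=F$. Starting from the value $\infty$ at all pairs $a\neq b$, its $j$th iterate is therefore at least $F$ and, by induction, agrees with $F$ on the first $j$ pairs fixed. So $F$ is the $n^2$th iterate. Which entries of an iterate are finite does not depend on $(w,h)$. Finally, the logarithm of the solution of \eqref{eq:label} is $1$-Lipschitz in $(\log c_o)_o$ for the maximum norm, by monotonicity and homogeneity. It is $1/p$-Lipschitz in $h$, since $(\lambda u-1)_+\ge\lambda(u-1)_+$ for $\lambda\ge1$.
\end{proof}

\subsection{Length of the walk}
A single use of \eqref{eq:label} can lose a factor of about $n^{1/p}$. However, such a loss occurs only where balls grow quickly, and this cannot happen at many scales around the same vertex. This observation leads to the following bound, proved in Appendix~\ref{app:length}.

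\begin{proposition}[\bf Labels are nearly distances]\label{prop:length}
There is an absolute constant $C_1$ such that, if
\begin{equation}\label{eq:eps0}
\eps_0:=C_1\frac{\Lambda\log n}{p}\le\frac1{10},
\end{equation}
then $F(a,b)\le(1+\eps_0)\,d(a,b)$ for all $a,b$ and all positive weights.
\end{proposition}

\section{Stability of the algorithm}\label{sec:stab}
We assume \eqref{eq:eps0} throughout this section. When the pair $(a,b)$ is understood, we write $F$ and $h$ for its values, and $\E_o$ for the average over its options with probabilities $\mu_o$.

The calls made in Step 3 from a given root pair form a tree whose nodes carry pairs. For a function $X$ of pairs, $\langle X\rangle$ denotes the expected sum of $X$ over the nodes of this tree. The number of nodes that carry a given pair depends only on the seeds of pairs with larger labels. It is thus independent of the seeds of the pair itself, and so a quantity that depends on the selected option can be replaced in such a sum by its average $\E_o$.

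\subsection{Slack}
The {\em slack} of a pair is $\Delta=\E_o[F-c_o]$. Over the tree of $(a,b)$, the differences $F-c_o$ add up to $F(a,b)-\len(P(a,b))$. Hence
\begin{equation}\label{eq:slacksum}
\langle\Delta\rangle\le\eps_0\,d(a,b).
\end{equation}
Every error term below will be charged to the slack. Let
\[
\theta=h-\log|B(a,2d(a,b))|\ge0,
\]
and let $\alpha$ be the probability that a vertex is selected. An active vertex $v$ has $d(a,v)<F\le2d(a,b)$. So the active vertices have total prior weight at most $e^{-\theta}$, and all active options have total prior weight at most $2$.

\begin{lemma}[\bf Size of the slack]\label{lem:slack}
For every pair, $\Delta\ge F(\Lambda+2\alpha\theta)/(4p)$. Consequently, for the tree of $(s,t)$, we have $\langle F\rangle\le4C_1d\log n$.
\end{lemma}
\begin{proof}
An active option has $F/2\le d(a,b)\le c_o<F$. Thus, by \eqref{eq:label},
\[
F-c_o\ge\frac F2\log\frac F{c_o}\ge\frac F{2p}\log\frac{p\mu_o}{\pi_o}.
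\]
The log-sum inequality gives
\[
\E_o\log(\mu_o/\pi_o)\ge\alpha\log(\alpha e^{\theta})+(1-\alpha)\log(1-\alpha)\ge\alpha\theta-\log2 .
\]
Since $\Lambda-\log2\ge\Lambda/2$, the first claim follows. The second follows from \eqref{eq:slacksum} and \eqref{eq:eps0}.
\end{proof}

\subsection{Derivatives of the labels}
Fix $w,w'$ with $\delta=\delta(w,w')\le1$, and let $w_e(\tau)=w_e^{1-\tau}(w'_e)^\tau$ for $0\le\tau\le1$. A dot denotes the derivative in $\tau$, so that $|\dot w_e|\le\delta w_e$.

When $\tau$ moves by $\pm u$, each ratio $d(a,v)/d(a,b)$ changes by a factor of at most $\lambda=e^{2\delta u}$. With $f(x)=\log|B(a,2x\,d(a,b))|$ taken at time $\tau$, this gives
\[
h(\tau\pm u)\le\int_1^\infty f(\lambda x)\frac{dx}{x^2}=\lambda\int_\lambda^\infty f(x)\frac{dx}{x^2}\le h(\tau)+(\lambda-1)\theta .
\]
As $\theta\le\log n$, the function $h$ is Lipschitz in $\tau$, and $|\dot h|\le2\delta\theta$ wherever it is differentiable. By Lemma~\ref{lem:consistent}, the labels and the probabilities $\mu_o$ are Lipschitz as well. We now fix a time at which all these functions are differentiable, and set
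\[
\rho=\dot F/F,\qquad\rho_o=\dot c_o/c_o,\qquad M=\max\Big\{\delta,\ \max_{a\ne b}|\rho(a,b)|\Big\}.
\]
Note that $|\rho_o|\le M$.

\begin{lemma}[\bf Approximate martingale]\label{lem:mart}
We have $M\le2\delta$ and, for every pair,
\begin{align}
F\|\dot\mu\|_1&\le pF\,\E_o|\rho_o-\rho|+4pM\Delta,\label{eq:mudot}\\
F\,|\rho-\E_o\rho_o|&\le4M\Delta .\label{eq:drift}
\end{align}
\end{lemma}
\begin{proof}
For an inactive option, $\mu_o$ is at its minimum, so $\dot\mu_o=0$. For an active one, \eqref{eq:label} gives
\[
\dot\mu_o=p\mu_o(\rho-\rho_o)+r_o,\qquad r_o=\pi_o(\rho-\rho_o)-\dot h\,\mu_o\mathbf 1_{\{o\text{ is a vertex}\}} .
\]
Using $\Lambda\ge4$ and Lemma~\ref{lem:slack},
\[
\sum_{o\text{ active}}|r_o|\le4M+2\delta\alpha\theta\le M(\Lambda+2\alpha\theta)\le4pM\Delta/F .
\]
This proves \eqref{eq:mudot}, and also \eqref{eq:drift} because $\sum_o\dot\mu_o=0$. Next,
\[
|\dot F-\E_o\dot c_o|=\big|F(\rho-\E_o\rho_o)+\E_o[(F-c_o)\rho_o]\big|\le5M\Delta .
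\]
Over the tree of any pair $(a,b)$, the differences $\dot F-\dot c_o$ add up to $\dot F(a,b)-\dot w^TN^{P(a,b)}$. By \eqref{eq:slacksum}, $|\dot F(a,b)|\le(\delta+5M\eps_0)F(a,b)$. Hence $M\le\delta+M/2$.
\end{proof}

\begin{lemma}[\bf Quadratic variation]\label{lem:var}
For the tree of $(s,t)$, we have $\big\langle F\,\E_o(\rho_o-\rho)^2\big\rangle\le5\delta^2d$.
\end{lemma}
\begin{proof}
By \eqref{eq:drift},
\begin{align*}
F\,\E_o(\rho_o-\rho)^2&=F\,\E_o\rho_o^2-F\rho^2+2F\rho\,(\rho-\E_o\rho_o)\\
&\le\E_o[c_o\rho_o^2]-F\rho^2+9M^2\Delta .
\end{align*}
If $o$ is a vertex, let the subscripts $1,2$ refer to the two resulting pairs. By Cauchy--Schwarz,
\[
c_o\rho_o^2=\frac{(F_1\rho_1+F_2\rho_2)^2}{F_1+F_2}\le F_1\rho_1^2+F_2\rho_2^2 .
\]
If $o$ is the edge $e$, then $c_o\rho_o^2\le\delta^2w_e$. So the terms $c_o\rho_o^2-F\rho^2$ add up, over the tree, to at most $\delta^2\len(P(s,t))\le1.1\,\delta^2d$. The remaining terms contribute at most $36\delta^2\eps_0d\le3.6\,\delta^2d$.
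\end{proof}

\subsection{The upper bound}
\begin{theorem}[\bf Stable short walks]\label{thm:upper}
Let $0<\eps\le1$, $Y=\eps^{-1}\log n$ and $p=C_0Y\log(2+Y)$, where $C_0$ is a sufficiently large absolute constant. For any $s\neq t$, the walk $P_w=P(s,t)$ of Algorithm~\ref{alg} always has length at most $(1+\eps)d$. If $\delta=\delta(w,w')\le1$ and the same seed is used for $w$ and $w'$, then
\[
\E\diff_w(P_w,P_{w'})\le C\,\delta d\,\eps^{-1}\log^{3/2}n\,\log(2+Y).
\]
\end{theorem}
\begin{proof}
For large $C_0$ we have $p\ge100$ and $\eps_0\le\eps/10$. The bound on the length follows from Lemma~\ref{lem:consistent} and Proposition~\ref{prop:length}. By \eqref{eq:mudot}, Cauchy--Schwarz and Lemmas~\ref{lem:slack}--\ref{lem:var}, for almost every $\tau$,
\begin{equation}\label{eq:speed}
\big\langle F\|\dot\mu\|_1\big\rangle\le p\,\langle F\rangle^{1/2}\big\langle F\,\E_o(\rho_o-\rho)^2\big\rangle^{1/2}+4pM\langle\Delta\rangle\le Cp\,\delta d\sqrt{\log n}.
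\end{equation}
Here and below, lengths under $w$ and under $w(\tau)$ are interchangeable up to a constant factor.

If Step 2 is run with the same seed on two distributions $\mu,\mu'$, an option $o$ that is active in both is selected in both with probability
\[
\Big(\sum_j\max\{\mu_j/\mu_o,\ \mu'_j/\mu'_o\}\Big)^{-1}\ge\frac{\min\{\mu_o,\mu'_o\}}{\sum_j\max\{\mu_j,\mu'_j\}} .
\]
Summing over $o$, the two selections differ with probability at most $\|\mu-\mu'\|_1$.

Compare the trees at times $\tau$ and $\tau'$, descending from the root as long as the selections agree. The two walks differ only in the pieces produced by the nodes where the descent meets a disagreement. These pieces have lengths at most $F(\tau)$ and $F(\tau')$, in their respective weights. By the independence noted at the start of the section,
\[
\E\diff_w(P_{w(\tau)},P_{w(\tau')})\le C\Big\langle\big(F(\tau)+F(\tau')\big)\,\|\mu(\tau)-\mu(\tau')\|_1\Big\rangle,
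\]
where the bracket refers to the tree at time $\tau$. The size of the tree is bounded in terms of $n$. Hence $\tau\mapsto\E\diff_w(P_w,P_{w(\tau)})$ is Lipschitz, and by \eqref{eq:speed} its derivative is at most $Cp\,\delta d\sqrt{\log n}$ almost everywhere. Integrating over $[0,1]$ completes the proof.
\end{proof}

\begin{remark}[\bf Number of edges]
For one pair $(s,t)$, the algorithm may be run on the weights $w_e+\eps d/n$. This modification does not increase $\delta(w,w')$, so the stability bound persists. The walk then has length at most $(1+\eps)^2d$ and at most $4n/\eps$ edges.
\end{remark}

\section{Necessity of the exponent $3/2$}\label{sec:lower}
\subsection{Diamond graphs}
Let $\calG_0$ be an edge between two terminals. The graph $\calG_j$ consists of two {\em branches} in parallel between its terminals, each branch being two copies of $\calG_{j-1}$ in series. We work in $\calG_k$ for odd $k$, with terminals $s,t$. It has at most $4^k$ vertices, and each path from $s$ to $t$ has $2^k$ edges. In this section, ``path'' always means such a path.

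For $1\le j\le k$, a copy $H$ of $\calG_j$ in this construction is a {\em cell of level $j$}, and we put $\ell_H=2^{j-k}$. Mark its branches by $+1$ and $-1$. For an edge $e$, let $\chi_H(e)$ be the mark of the branch that contains it. For a path $P$, let $X_H(P)$ be the mark of the branch that it takes. These values are $0$ if $e$ or $P$ avoids $H$. We measure the distance between paths by
\begin{equation}\label{eq:hamming}
\|P-P'\|:=2^{-k}\|N^P-N^{P'}\|_1=\sum_{H:\,X_H(P)X_H(P')=-1}2\ell_H .
\end{equation}

\begin{lemma}[\bf Walks do not help]\label{lem:parity}
There is a map $\Pi$ from walks between $s$ and $t$ to paths, such that $\Pi(P)$ uses only edges of $P$ and $\|\Pi(P)-\Pi(P')\|\le2^{-k}\|N^P-N^{P'}\|_1$.
\end{lemma}
\begin{proof}
Consider the edges that $P$ traverses an odd number of times. Restricted to a cell, a branch or a single edge, this set has even degree at all interior vertices. Its degrees at the two terminals thus have a common parity, which we call the parity of the piece. The whole graph is odd, an odd cell has exactly one odd branch, and both halves of an odd branch are odd. Following odd branches defines $\Pi(P)$. Suppose that $\Pi(P)$ and $\Pi(P')$ take different branches of a cell of level $j$. Then the set of edges on which $N^P-N^{P'}$ is odd has odd parity in both branches. It therefore connects the terminals within each branch, and contains at least $2\cdot2^j$ edges of the cell. The cells in \eqref{eq:hamming} are edge-disjoint, and the claim follows.
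\end{proof}

We need a Lipschitz function of the path that responds to the choices made at all levels. The sum $\sum_H\sigma_H\ell_HX_H$, with signs $\sigma_H$, has Lipschitz constant of order $k$. For random signs, it can be truncated at little cost.

\begin{lemma}[\bf Test functions]\label{lem:test}
Let $\sigma_H$ be independent uniform signs. There are random functions $f_1,\dots,f_k$ of the path, with $f_j$ depending only on the signs of level $j$, and numbers $a_j\ge1/2$, such that $f=\sum_jf_j$ is always $30$-Lipschitz for \eqref{eq:hamming}, and
\[
\E[\sigma_Hf_j(P)]=a_j\ell_HX_H(P)
\]
for every path $P$ and every cell $H$ of level $j$.
\end{lemma}
\begin{proof}
Fix $j$, and let $H$ be a cell of level $j+i$ crossed by $P$. If $i=0$, put $f_{j,H}(P)=\sigma_H\ell_HX_H(P)$. If $i\ge1$, let $H',H''$ be the two cells of level $j+i-1$ in $H$ that $P$ crosses, and let $f_{j,H}(P)$ be the sum $f_{j,H'}(P)+f_{j,H''}(P)$, clipped to the interval with endpoints $\pm3(0.9)^i\ell_H$. Set $f_j=f_{j,\calG_k}$.

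Clipping is $1$-Lipschitz. So a cell $H$ of level $j+i$ that appears in \eqref{eq:hamming} contributes at most $6(0.9)^i\ell_H$ to $|f_j(P)-f_j(P')|$, and cells of level below $j$ contribute nothing. Summing over $j$, each such cell contributes at most $60\ell_H$. This gives the Lipschitz bound.

If $P$ avoids the cell $H$ of level $j$, then $f_j(P)$ does not involve $\sigma_H$. Suppose that $P$ crosses $H$. The value $f_j(P)$ is a nondecreasing function of the independent signs $\sigma_{H'}X_{H'}(P)$, where $H'$ runs over the cells of level $j$ on $P$. This function is the same for all $P$ and treats all its arguments alike. Hence the stated identity holds with a number $a_j$ that depends only on $j$. Moreover, $a_j$ is at least the probability that no clipping takes place at a cell containing $H$, for either value of $\sigma_H$.

All variables in the construction are symmetric, and clipping does not increase their variance. The sum formed at level $j+i$ thus has variance at most $2^i\ell_H^2$, while its threshold is $3(1.8)^i\ell_H$. By Chebyshev's inequality,
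\[
1-a_j\le2\sum_{i\ge1}\frac{2^i}{9\,(1.8)^{2i}}<\frac12 .\qedhere
\]
\end{proof}

\subsection{Main result}
\begin{proposition}[\bf Lower bound]\label{prop:lower}
If $\eps\le1/32$ and $k$ is odd, every $\eps$-short, $L$-stable walk rule on $\calG_k$ has $L\ge c\,k^{3/2}/\eps$.
\end{proposition}
\begin{proof}
We apply $\Pi$ to the output, and denote the resulting path by $P_w$. Its law is a locally Lipschitz function of $w$, and hence is differentiable almost everywhere. At a point of differentiability, for a function $\xi$ of edges and a function $f$ of paths, let $J(\xi,f)$ be the derivative of $\E f(P_w)$ in the direction $-2^{-k}\xi$. The form $J$ is bilinear. Suppose that all $2^kw_e$ lie in $[1/2,2]$, so that $d\le2$. Then \eqref{eq:stable} and Lemma~\ref{lem:parity} give
\begin{equation}\label{eq:Jbound}
J(\xi,f)\le8L\,\|\xi\|_\infty\operatorname{Lip}(f).
\end{equation}

{\bf\em i) A short rule must respond at most levels.} Put $\eta=16\eps$ and
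\[
w_e=2^{-k}\Big(1+\zeta_e-\frac\eta k\sum_Hg_H\chi_H(e)\Big),
\]
where the $g_H$ are uniform on $[-1,1]$, the $\zeta_e$ are uniform on $[0,\eps]$, and all are independent. Then $2^kw_e\in[1/2,2]$, and $w$ has a density, so that $J$ exists almost surely. Every path has length between $1-\Gamma(P)$ and $1-\Gamma(P)+\eps$, where
\[
\Gamma(P)=\frac\eta k\sum_H\ell_Hg_HX_H(P).
\]
Let $P^*$ take the branch $\sign(g_H)$ in each cell that it reaches. Then $\E\Gamma(P^*)=\eta/2$. Given $w$, the expected length of $P_w$ is at most $d+2\eps\le1-\Gamma(P^*)+3\eps$. Therefore $\E\Gamma(P_w)\ge\eta/2-3\eps\ge\eta/4$, that is,
\[
\sum_H\ell_H\,\E[g_HX_H(P_w)]\ge k/4 .
\]
For $g$ uniform on $[-1,1]$ and a Lipschitz function $\varphi$, integration by parts gives $\E[g\varphi(g)]=\frac12\E[(1-g^2)\varphi'(g)]\le\frac12\E|\varphi'(g)|$. The derivative of $\E[X_H(P_w)\mid w]$ with respect to $g_H$ is $(\eta/k)J(\chi_H,X_H)$. Hence there is a weight vector, fixed from now on, at which \eqref{eq:Jbound} holds and
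\begin{equation}\label{eq:diag}
\sum_H\ell_H|J(\chi_H,X_H)|\ge\frac{k^2}{2\eta}.
\end{equation}

{\bf\em ii) One bounded perturbation excites all these responses.} Let $\omega_H\in\{\pm1\}$ be a sign of $J(\chi_H,X_H)$. With $\sigma$ and $f$ from Lemma~\ref{lem:test}, define
\[
\xi_e=\sign\Big(\sum_H\omega_H\sigma_H\chi_H(e)\Big).
\]
This is the majority of $k$ independent signs, one from each level. Let $H$ be the cell of level $j$ that contains $e$. Conditioned on all signs of level $j$, the mean of $\xi_e$ is $b_k\omega_H\sigma_H\chi_H(e)$, where
\[
b_k=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{2\sqrt k}
\]
is the probability that the other votes tie. Since $f_j$ depends only on level $j$, Lemma~\ref{lem:test} gives, for all $e$ and $P$,
\[
\E[\xi_ef(P)]=b_k\sum_{j=1}^ka_j\sum_{H\text{ of level }j}\omega_H\ell_H\chi_H(e)X_H(P).
\]
By \eqref{eq:Jbound}, bilinearity and \eqref{eq:diag},
\[
240L\ge\E J(\xi,f)\ge\frac{b_k}2\sum_H\ell_H|J(\chi_H,X_H)|\ge\frac{k^{3/2}}{8\eta}.\qedhere
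\]
\end{proof}

\begin{theorem}[\bf Walks]\label{thm:main}
For $n\ge4$ and $0<\eps\le1/32$,
\[
c\,\frac{\log^{3/2}n}{\eps}\le\Lw(n,\eps)\le C\,\frac{\log^{3/2}n}{\eps}\,\log\frac{\log n}{\eps}.
\]
In particular, $\Lw(n,\eps)\ge c\sqrt{\log n}\,\Lf(n,\eps)$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The lower bound is Proposition~\ref{prop:lower}, with the largest odd $k$ such that $4^k\le n$. The last assertion follows from Theorem~\ref{thm:flow}.
\end{proof}

\section{Concluding remarks}
Accepting a small fixed detour makes a route Lipschitz with respect to relative changes of all weights. The optimal constant is of order $\log n$ for flows and $(\log n)^{3/2+o(1)}$ for walks. We do not know whether the factor $\log(\eps^{-1}\log n)$ in Theorem~\ref{thm:main} is needed. It is also open whether the upper bound can be attained by simple paths, since erasing loops may destroy stability, or in directed graphs, since Proposition~\ref{prop:length} uses the symmetry of distances.

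\appendix
\section*{Appendix}
\section{Proof of Proposition~\ref{prop:length}}\label{app:length}
Let $R_j=(5/4)^j$ for $j\in\mathbb Z$. For a vertex $z$, define
\[
q_j(z)=\int_1^\infty\log|B(z,3xR_j)|\,\frac{dx}{x^2}-\log|B(z,R_j/p)|\ \in[0,\log n].
\]
The function $\log|B(z,\cdot)|$ is nondecreasing, from $0$ to $\log n$. Telescoping for each $x$ gives
\begin{equation}\label{eq:telescope}
\sum_{j\in\mathbb Z}q_j(z)\le\log n\int_1^\infty\big\lceil\log_{5/4}(3px)\big\rceil\frac{dx}{x^2}\le C\Lambda\log n .
\end{equation}
For a walk $\gamma$ of length $l>0$, let $j(l)$ be the least $j$ with $R_j\ge l$, and define the potential
\[
\Phi(\gamma)=\sum_{e\in\gamma}w_e\Big(\log(np)+\Lambda\log\frac l{w_e}+\sum_{i\le j(l)}q_i(z_e)\Big).
\]
The sum is over the steps of $\gamma$, and $z_e$ is the vertex where the step starts. The empty walk has potential $0$. Each summand is nonnegative and nondecreasing in $l$. Consider any $n$ or fewer steps, of total length $l'$, in a walk of length at most $l$. By \eqref{eq:telescope} and the concavity of the logarithm, they contribute at most
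\begin{equation}\label{eq:piece}
C_2\Lambda\,l'\log(nl/l')
\end{equation}
to its potential, for an absolute constant $C_2\ge1$.

Put $A=240$. We choose $C_1\ge AC_2$ so large that \eqref{eq:eps0} implies
\begin{equation}\label{eq:plarge}
4AC_2\Lambda\log(np)\le p .
\end{equation}
This is possible because \eqref{eq:eps0} forces both $\Lambda\log n/p$ and $\Lambda^2/p$ to be small when $C_1$ is large. We claim that every walk $\gamma$ from $a$ to $b$, of length $l$, satisfies
\begin{equation}\label{eq:claim}
F(a,b)\le l+\frac Ap\Phi(\gamma).
\end{equation}
For a shortest path, \eqref{eq:claim} and \eqref{eq:piece} give the proposition.

Only finitely many walks are shorter than a given one, so we may argue by induction on $l$. The case $a=b$ is trivial. The induction hypothesis, applied to shortest paths, gives $F(a',b')\le2d(a',b')$ whenever $d(a',b')<l$. There are two cases.

{\bf\em i) Some step $e$, from $u$ to $v$, has $w_e\ge l/10$.} Put $\lambda=(1+pn)^{1/p}$. Keeping one term of \eqref{eq:label} shows that a label is at most $\lambda$ times the cost of any of its options. Thus $F(u,v)\le\lambda w_e$, and $F(a',b')\le\lambda(F(a',z)+F(z,b'))$ for all $a',b',z$; the latter is trivial if two of these vertices coincide. Hence
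\[
F(a,b)\le\lambda^3\bar c,\qquad\bar c=F(a,u)+w_e+F(v,b)\le2l .
\]
The induction hypothesis for the parts of $\gamma$ before and after $e$ gives
\[
\bar c\le l+\frac Ap\Big(\Phi(\gamma)-\frac l{10}\log(np)\Big).
\]
Since $\lambda^3\le\exp(6\log(np)/p)\le1+12\log(np)/p$, we have $F(a,b)\le\bar c+24\,l\log(np)/p$. This proves \eqref{eq:claim}.

{\bf\em ii) All steps are shorter than $l/10$.} Let $j=j(l)$. The steps that start at a position in $[l/3,2l/3]$ along $\gamma$ have total length at least $l/3-l/10\ge l/5$. Among their starting points, choose $z$ to minimize $q:=q_j(z)$. Then
\[
\sum_{e\in\gamma}w_eq_j(z_e)\ge lq/5 .
\]
Let $U=B(z,R_j/p)$. Since $B(a,2x\,d(a,b))\subseteq B(z,3xR_j)$ for $x\ge1$, we have $e^{h(a,b)}\le e^q|U|$.

For $v\in U$, take a shortest path from $z$ to $v$. It has fewer than $n$ steps and length at most $2l/p$. Let $\gamma_1$ follow $\gamma$ up to the chosen visit to $z$, and then this path to $v$. Let $\gamma_2$ return along the path to $z$, and then follow the rest of $\gamma$. Both walks have length at most $2l/3+2l/p\le4l/5\le R_{j-1}$. So the contribution of each original step to the potential decreases by at least $w_e(\Lambda\log(5/4)+q_j(z_e))$. The bound \eqref{eq:piece} is increasing in $l'$ for $l'\le2l/p$, so the new steps contribute at most $4C_2\Lambda\log(np)\,l/p\le l/A$ in total, by \eqref{eq:plarge}. The induction hypothesis now gives
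\[
\bar c:=\max_{v\in U}\big(F(a,v)+F(v,b)\big)\le l+\frac Ap\Phi(\gamma)-\frac{Al}{5p}(\Lambda+q)+\frac{5l}p ,
\]
and also $\bar c\le2(l+4l/p)\le3l$.

We keep in \eqref{eq:label} only the vertices of $U$. If $a$ or $b$ lies in $U$, it may be included formally, because its term is zero. This yields $e^{-q}\big((F(a,b)/\bar c)^p-1\big)\le p$, and hence
\[
F(a,b)\le\bar c\,\exp\Big(\frac{2\Lambda+q}p\Big)\le\bar c+\frac{6l}p(2\Lambda+q).
\]
Since $5+6(2\Lambda+q)\le A(\Lambda+q)/5$, the claim \eqref{eq:claim} follows. \qed

\section{Proof of Proposition~\ref{prop:single}}\label{app:single}
We first vary a single weight $w_0=w_{e_0}$ in \eqref{eq:bridge}, and denote the derivative in $w_0$ by a dot. We show that, almost everywhere,
\begin{equation}\label{eq:single}
\|W\dot x\|_1\le\frac4\kappa\sqrt{\log(1+d/w_0)} .
\end{equation}
By Lemma~\ref{lem:flowup}, $x$ is locally Lipschitz. So for almost every $w_0$, the circulation $\dot x$ exists and vanishes wherever $x$ does. We restrict attention to the support of $x$, oriented so that $x_e>0$. It is a union of paths from $s$ to $t$ along which $\phi$ decreases. On it, put $l_e=w_ex_e^\kappa$, $u_e=\kappa\dot x_e/x_e$ and $V=\dot\phi$. Differentiating \eqref{eq:kkt},
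\[
(D^TV)_e=l_eu_e+x_0^\kappa\,\mathbf 1_{\{e=e_0\}} ,
\]
where the subscript $0$ refers to $e_0$. Pairing this with $\dot x$ shows that $\dot x=0$ if $e_0$ is not in the support. Otherwise it gives $\sum_ex_el_eu_e^2=-x_0^{1+\kappa}u_0$. The left side is at least $x_0l_0u_0^2$, and therefore
\begin{equation}\label{eq:energy}
-x_0^\kappa\le l_0u_0\le0,\qquad\sum_ex_el_eu_e^2\le1/w_0 .
\end{equation}
Except at the ends of $e_0$, the function $V$ is harmonic for the conductances $x_e/l_e$. Its drop along $e_0$ lies in $[0,1]$. By the maximum principle, we may add a constant so that $0\le V\le1$ and $V=0$ at the lower end of $e_0$.

For an edge $e\in K_r$ with lower end $v$, let $V_e(r)=V_v+u_e(r-\phi_v)$. This interpolates $V$ along each edge, except at the upper end of $e_0$, whose potential we call $r_0$. By \eqref{eq:energy}, $|V_e|\le1$ in all cases. Define
\[
Q(r)=\sum_{e\in K_r}x_eV_e(r)^2\in[0,1],\qquad I(r)=\sum_{e\in K_r}x_eu_e^2 .
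\]
On each of the intervals $(0,r_0)$ and $(r_0,\phi_s)$, conservation of $x$ makes $Q$ continuous, and conservation of $\dot x$ makes $Q'=2\kappa\sum_{e\in K_r}\dot x_eV_e$ continuous, with limit zero at the outer endpoint. Between the potentials of vertices, $Q''=2I$. Integrating by parts on the two intervals gives $\int_0^{\phi_s}|r-r_0|I(r)\,dr\le1$. Together with \eqref{eq:energy}, this yields $\int_0^{\phi_s}(|r-r_0|+w_0)I(r)\,dr\le2$. Using Cauchy--Schwarz on each cut and then in $r$,
\[
\kappa\|W\dot x\|_1=\int_0^{\phi_s}\sum_{e\in K_r}x_e^{1-\kappa}|u_e|\,dr\le m^\kappa\int_0^{\phi_s}\sqrt{I(r)}\,dr\le2\Big(2\int_0^{\phi_s}\frac{dr}{|r-r_0|+w_0}\Big)^{1/2}.
\]
This implies \eqref{eq:single}.

We turn to $\beta(w)=Wx(\tilde w)$. The distance from $s$ to $t$ under $\tilde w$ is at most $(1+\eps)d$, which gives the bound on $\|\beta\|_1$. A small change of $w_{e_0}$ by $u$ changes $d$ by at most $|u|$. Its effect on $\tilde w$ is thus a change of the weight of $e_0$ by $u$, followed by a relative change of all weights of size $O(|u|/d)$. We bound the first by integrating \eqref{eq:single}, using $\tilde w_{e_0}\ge\eps d/n$, and the second by Lemma~\ref{lem:flowup}. The factor $W$ contributes at most $|u|$ more, since $|x_e|\le1$. As $w\le\tilde w$, the map $\beta$ is $C\kappa^{-1}\sqrt{\log(n/\eps)}$-Lipschitz in each coordinate. Changing the coordinates one at a time completes the proof. \qed

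\end{document}
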